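# Optimal Dimension-Free $\ell_2$ Attribution Robustness via Adaptively Smoothed Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient attributions of neural networks can be changed completely by tiny input perturbations. The standard certified defense averages the gradient over random noise. At a fixed level of faithfulness to the network, its certified radius decays like $1/\sqrt d$ in the input dimension, and essentially the same loss is known for efficient black-box smoothing. We show that the loss disappears when the weights are used.

Let $f$ be a feedforward network with a Lipschitz bound $K$ obtained from spectral norms or from LipSDP. For every $r>0$ we construct a surrogate within $Kr/2$ of $f$ whose gradient is $K/r$-Lipschitz, whatever the dimension, width and depth. This trade-off is optimal, including its constant. The gradient is computed deterministically, and a trade-off within any fixed factor of the optimum needs only $O(H\log(H/\tau))$ forward and backward passes at depth $H$ and accuracy $\tau$. We obtain dimension-free certificates for cosine similarity, top-$k$ intersection and integrated gradients. We also prove that every method that is linear in the output weights, including uniform and Gaussian smoothing, is worse by a factor of at least $\sqrt d$ in the worst case.

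## 1 Introduction

Attributions are used to audit the decisions of neural networks, so an auditor needs to know that they have not been manipulated. Ordinary gradients give no such assurance. An imperceptible perturbation can keep the prediction and replace the explanation [1, 2]. A certified defense must bound the change of the attribution under every perturbation with $\|\delta\|\le\epsilon$. Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm.

Stability alone is easy to obtain, since a constant attribution is perfectly stable. The attribution must also account for the output of the network $f:\mathbb R^d\to\mathbb R$. We use an approximate form of the completeness axiom [3]. A continuous field $h:\mathbb R^d\to\mathbb R^d$ is **$\eta$-complete** if, for every piecewise smooth path $\gamma$ from any $x'$ to any $x$,

$$\Big|\int_\gamma \langle h,d\gamma\rangle-\big(f(x)-f(x')\big)\Big|\le\eta. \tag{1}$$

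The gradient of any $C^1$ function within $\eta/2$ of $f$ is $\eta$-complete. If $h$ is also $L$-Lipschitz, an attack moves it by at most $L\epsilon$. The product $L\eta$ therefore measures how much faithfulness a method gives up for its certificate.

Wang and Kong [4] certify the average of an attribution over a ball of radius $r$. For the gradient of a $K$-Lipschitz network, this gives $\eta\le 2Kr$ and $L\le K\sqrt d/r$. The dimension matters in practice: on ImageNet, they report that certifying cosine similarity $0.9$ at $\epsilon=0.5$ requires $r\approx75$. Lasry–Lions regularization [5] achieves $L\eta=O(K^2)$, but it requires global nonconvex optimization. Kornowski and Shamir [6] proved that efficient black-box smoothing cannot remove the factor $\sqrt d$, up to logarithms. This leaves the question of whether an efficient method that reads the weights can remove it.

We answer this question positively when $K$ comes from a spectral-norm or LipSDP certificate. Our contributions are as follows.

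- We define the *adaptively smoothed attribution*. It smooths each unit uniformly over an interval whose radius is that unit's own backward signal. It achieves $L\eta=K^2$ for every dimension, width and depth (Theorem 1).
- We compute it by a deterministic iteration of forward and backward passes. The number of passes depends on neither dimension nor width, and a certificate holds for the map that is actually computed (Theorem 2).
- We prove that no method can guarantee $L\eta<K^2$. We also prove that no method that is linear in the output weights can guarantee $L\eta<\sqrt d\,K^2$, even with unlimited computation (Theorem 3).

| Method | Worst-case $L\eta/K^2$ | Computation |
|---|---|---|
| Uniform smoothing [4, 7] | $\le 2\sqrt d$ | Monte Carlo |
| Black-box smoothers in the model of [6] | $\tilde\Omega(\sqrt d)$ | polynomially many queries |
| Lasry–Lions [5] | $O(1)$ | nonconvex optimization |
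| Any linear method (Theorem 3) | $\ge\sqrt d$ | unrestricted |
| Any method (Theorem 3) | $\ge 1$ | unrestricted |
| **Adaptive smoothing (Theorems 1 and 2)** | $\mathbf 1$ | **deterministic passes** |

Section 2 discusses earlier work. Section 3 defines the attribution and Section 4 certifies it. Section 5 treats its cost, faithfulness and optimality. Sections 6 and 7 give the conclusion and the limitations. All proofs are in Appendix A.

## 2 Related works

### 2.1 Attribution methods

Saliency maps [8] report the input gradient, integrated gradients [3] accumulate it along a path, and SmoothGrad [9] averages it over Gaussian noise. All three are linear in the model. DeepLIFT [10] replaces the derivative of each activation by a secant slope measured from a reference input. Our attribution also uses secant slopes, but the backward signal determines their intervals.

### 2.2 Attribution attacks and defenses

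After the attacks of [1], Dombrowski et al. [2] related fragility to curvature and proposed replacing ReLU by Softplus. Wang et al. [11] studied robustness through Lipschitz continuity of the attribution. Randomized smoothing has been used to certify top-$k$ sets [12], cosine similarity [4] and individual pixels [13]. For smooth activations, curvature can be bounded from the weights [14], but such bounds do not apply to ReLU.

Predictions can be certified by Lipschitz bounds, obtained from spectral norms [15] or from the semidefinite program LipSDP [16]. Many architectures satisfy these bounds by construction [15, 17]. Spectrally constrained networks were recently shown to approximate every $1$-Lipschitz map on compact sets [18, 19]. A Lipschitz bound does not, however, prevent the gradient from jumping.

### 2.3 Randomized and deterministic smoothing

The factor $\sqrt d$ for uniform smoothing is classical [7]. Gaussian noise of scale $s$ has a dimension-free $L=O(K/s)$, but its worst-case error is of order $Ks\sqrt d$.

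The lower bound of [6] applies to smoothers that make polynomially many local queries within distance $O(\eta/K)$ of the input, have polynomially bounded outputs, and treat constant functions in a translation-invariant way. Its hard instances are Lipschitz ridge functions, which are one-unit networks in our model. Jordan et al. [20] gave a deterministic white-box smoothing that averages each ReLU over a fixed interval. Their goal is to preserve stationary points, and their method is linear in the sense of Theorem 3.

The fixed-point equations that we use are not new. For layered networks they are the symmetric *dual propagation* equations of Høier, Staudt and Zach [21]. They were proposed as a local learning rule, and their objective and stability were studied further in [22]. To our knowledge, their smoothness in the input and their uniform approximation of the network have not been established before.

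Our analysis draws on three older ideas. Feedback connections of contractions are contractions [23]. Lipschitz gradients obey a sharp trapezoid inequality [24, 25]. A Lipschitz map can be viewed as part of the gradient of a smooth function of additional variables [26].

## 3 Adaptively smoothed attribution

Consider a network whose hidden units are divided into $H$ layers. Collect all pre-activations in a vector $z$ and all activations in a vector $u$, so that

$$z=Au+Bx+b,\qquad u=\sigma(z),\qquad f(x)=K\,(c^\top u+c_0^\top x)+f_0. \tag{2}$$

The matrix $A$ is strictly block lower triangular, so a layer may read the input and any earlier layer. The map $\sigma$ acts coordinatewise. The output $f$ may be a logit or a difference of logits. We call (2) **$K$-normalized** if every $\sigma_i$ is $1$-Lipschitz and

$$M=\begin{pmatrix}A&B\\ c^\top&c_0^\top\end{pmatrix}\quad\text{satisfies}\quad\|M\|\le1 .$$

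For example, take a chain of layers with $1$-Lipschitz activations, and let $K$ be the product of the spectral norms. Divide the variables of each layer by the product of the norms up to that layer. After a permutation, $M$ is block diagonal with blocks of norm one, so the network is $K$-normalized. MaxMin activations are included, because in rotated coordinates they are $(s,t)\mapsto(s,|t|)$.

More generally, a LipSDP certificate with positive diagonal multipliers gives a normalized form.

**Lemma 1.** *Let $z=Au+Bx+b$, $u=\sigma(z)$, $f=c^\top u+c_0^\top x+f_0$ be a feedforward network in which the difference quotients of $\sigma_i$ lie in $[\alpha_i,\beta_i]$, with $\alpha_i<\beta_i$. Suppose that there are $\lambda_i>0$ such that, for all vectors $\omega,\xi$ and with $\zeta=A\omega+B\xi$,*

$$(c^\top\omega+c_0^\top\xi)^2+\sum_i\lambda_i(\omega_i-\alpha_i\zeta_i)(\beta_i\zeta_i-\omega_i)\le K^2\|\xi\|^2 .$$

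*Then $f$ has a $K$-normalized form with the same layers. Multiplication by its matrix $M$, or by $M^\top$, costs one forward or backward pass.*

Fix a normalized form. Given an input $x$ and a scalar $v$, consider the system

$$\begin{aligned}
z&=Au+Bx+b, &\qquad u&=\tfrac12\big(\sigma(z+p)+\sigma(z-p)\big),\\
p&=A^\top q+vc, & q&=\tfrac12\big(\sigma(z+p)-\sigma(z-p)\big),
\end{aligned} \tag{3}$$

with outputs

$$a=B^\top q+vc_0,\qquad y=c^\top u+c_0^\top x .$$

The **adaptively smoothed attribution** of radius $r>0$ is

$$h_r(x)=\frac Kr\,a(x,r), \tag{4}$$

where $a(x,r)$ is the output at $v=r$. Theorem 1 shows that it is well defined.

The second line of (3) is backpropagation with $\sigma_i'$ replaced by its average over $[z_i-|p_i|,\,z_i+|p_i|]$. For a ReLU with $p_i\neq0$, the gate becomes $\frac12+\frac{z_i}{2|p_i|}$, clipped to $[0,1]$. Influential units are smoothed strongly, and units without influence are not smoothed at all. Isotropic noise spends its budget equally on all directions, which is the source of its factor $\sqrt d$.

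## 4 Certifying the cosine similarity of adaptively smoothed attributions

Bounding the curvature and the error one layer at a time would give constants that grow with depth. We instead treat $v$ as an additional input and prove one inequality for the entire network.

### 4.1 Two-point reformulation

To a solution of (3), associate the number

$$\Phi=\frac12\sum_i\int_{z_i-p_i}^{z_i+p_i}\sigma_i(t)\,dt-\langle q,Au\rangle+v\,c_0^\top x. \tag{5}$$

For two solutions, possibly with different inputs $(x,v)$, write $\Delta$ for the difference of a quantity and a bar for its average.

**Lemma 2.** *Any two solutions of (3) satisfy*

$$\big|\Delta\Phi-\langle\bar a,\Delta x\rangle-\bar y\,\Delta v\big|\le\tfrac14\big(\|\Delta x\|^2+|\Delta v|^2-\|\Delta a\|^2-|\Delta y|^2\big). \tag{6}$$

No hidden variable appears in (6). The inequality implies that $\Phi$ is a function of $(x,v)$ whose gradient $(a,y)$ is $1$-Lipschitz. At $v=0$, the ordinary forward pass solves (3), and this connects $\Phi$ to $f$.

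### 4.2 Dimension-free lower bound of cosine similarity

**Theorem 1.** *Let $f$ be a $K$-normalized network. System (3) has a solution for every $(x,v)$, and the values $a,y,\Phi$ do not depend on the choice of solution. For $r>0$, put $f_r(x)=\frac Kr\Phi(x,r)+f_0$. Then $h_r=\nabla f_r$, and for all $x,\tilde x\in\mathbb R^d$,*

$$|f_r(x)-f(x)|\le\frac{Kr}2,\qquad\|h_r(x)\|\le K,\qquad\|h_r(x)-h_r(\tilde x)\|\le\frac Kr\|x-\tilde x\|. \tag{7}$$

*In particular, $h_r$ is $Kr$-complete. If $\|\delta\|\le\epsilon$ and $K\epsilon<r\|h_r(x)\|$, then*

$$\cos\big(h_r(x),h_r(x+\delta)\big)\ge\sqrt{1-\frac{K^2\epsilon^2}{r^2\|h_r(x)\|^2}} . \tag{8}$$

*There are networks and inputs for which (8) is attained.*

The theorem has the following consequences.

1. The constants involve neither the dimension nor the size of the network. The activations need not be differentiable or monotone.
2. Suppose that $f$ is a classification margin and the target radius for predictions is $R$. With $r=2R$, the surrogate agrees in sign with $f$ wherever $|f(x)|>KR$. Its attribution changes by at most $K\epsilon/(2R)$ under attack. Predictions and attributions are thus certified on the same length scale.
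3. For a gradient bounded by $K$, the displacement bound of [4] behaves like $\sqrt{2d/\pi}\,K\epsilon/r$ for small $\epsilon$ and large $d$. At $d=3\cdot224^2$, this is about $310$ times the bound in (7).

We compare displacement bounds because the cosine formula in [4] takes the displacement to be orthogonal to the attribution. That is not the worst direction. The worst direction gives an expression of the form (8).

### 4.3 Alternative formulations of the certificate

**Corollary 1.** *Fix $r>0$ and $x$, and let $\|\delta\|\le\epsilon$.*

*(i) If $h_r(x)\ne0$ and $T\in(0,1]$, the cosine similarity is at least $T$ whenever*
$$\epsilon\le r\sqrt{1-T^2}\,\|h_r(x)\|/K .$$

*(ii) Sort the entries of $h_r(x)$ as $h_{(1)}\ge\dots\ge h_{(d)}$, and let $1\le j\le\min(k,d-k)$. Fewer than $j$ features leave the top $k$ if*
$$\sum_{i=1}^j\big(h_{(k+1-i)}-h_{(k+i)}\big)^2>2K^2\epsilon^2/r^2 .$$
*The same statement holds for the absolute values of the entries.*

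*(iii) For a fixed baseline $x'$, let $\mathrm{IG}_r(x)=(x-x')\odot\int_0^1h_r(x'+t(x-x'))\,dt$. Its entries sum to within $Kr$ of $f(x)-f(x')$, and*
$$\|\mathrm{IG}_r(x+\delta)-\mathrm{IG}_r(x)\|\le K\epsilon\Big(1+\frac{\|x-x'\|_\infty}{2r}\Big).$$

For images and baselines in $[0,1]^d$, the last bound is again dimension-free.

## 5 Evaluation and results

We evaluate the method by proving bounds on its cost, its faithfulness and its distance from the optimum.

### 5.1 Evaluation of the computational cost

Let $z^0,u^0$ be the ordinary forward pass at $x$, and set $q^0=0$. For $t=0,1,\dots$, compute

$$\begin{gathered}
z^t=Au^t+Bx+b,\qquad p^t=A^\top q^t+rc,\qquad a^t=B^\top q^t+rc_0,\\
u^{t+1}=\tfrac12\big(\sigma(z^t+p^t)+\sigma(z^t-p^t)\big),\qquad q^{t+1}=\tfrac12\big(\sigma(z^t+p^t)-\sigma(z^t-p^t)\big).
\end{gathered} \tag{9}$$

One step uses one product with $M$, one product with $M^\top$ and two evaluations of $\sigma$.

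**Theorem 2.** *Let $f$ be a $K$-normalized network with $H$ hidden layers.*

*(i) For every $N\ge1$, the average $\hat h_N(x)=\frac K{rN}\sum_{t=0}^{N-1}a^t$ satisfies*

$$\|\hat h_N(x)-h_r(x)\|\le K\sqrt{\frac{2H}N},\qquad\|\hat h_N(x)-\hat h_N(\tilde x)\|\le\frac Kr\sqrt{1+\frac HN}\;\|x-\tilde x\| .$$

*(ii) Let $\theta>0$ and $\tau\in(0,1)$. An explicit rescaling of the layers gives a $K'$-normalized form of the same function, with $K'=e^\theta K$. For that form, $\|\frac{K'}ra^N-h_r(x)\|\le\tau K'$ whenever*

$$N\ge\frac{H+1}\theta\,\ln\frac{\sqrt{2H}}\tau .$$

Part (i) certifies the vector shown to the user, with no failure probability and no additive estimation error. In particular, (8) holds for $\hat h_N$ with $K$ replaced by $K\sqrt{1+H/N}$. As an example of part (ii), the values $H=20$, $\theta=0.1$ and $\tau=10^{-3}$ require fewer than $1{,}900$ steps at any width and image size.

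### 5.2 Evaluation of faithfulness at a single input

Completeness controls an attribution along paths. The next result describes $h_r$ at one point. For a vector $s$ of gates, write $S=\operatorname{diag}(s)$ and let

$$G(s)=K\big(c_0+B^\top(I-SA^\top)^{-1}Sc\big)$$

be the result of backpropagation with those gates. Thus $\nabla f(x)=G(\sigma'(z^0))$ when all activations are differentiable at $z^0$. At other points we use any fixed measurable convention for $\sigma'$ with values in $[-1,1]$.

**Proposition 1.** *Fix $x$ and $r>0$.*

*(i) There is a random vector $\zeta$ such that $h_r(x)=\mathbb E\,G(\sigma'(\zeta))$. In every layer, $\zeta$ is always within Euclidean distance $2r$ of $z^0$.*

*(ii) Suppose that each $\sigma_i$ is differentiable at $z_i^0$ and affine within distance $\frac rK|\partial f/\partial u_i|$ of $z_i^0$, where $\partial f/\partial u_i$ is the ordinary backward signal. Then $h_r(x)=\nabla f(x)$.*

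*(iii) If a unit vector $\omega$ satisfies $f(x+r\omega)-f(x-r\omega)\ge2Kr(1-\gamma)$, then $\|h_r(x)-K\omega\|\le2K\sqrt\gamma$.*

Uniform smoothing of radius $r$ averages backpropagation over pre-activations within distance $r$ of $z^0$ in each layer. Part (i) gives the same layerwise locality up to a factor of two. Part (iii) shows that the attribution recovers any direction in which the network nearly attains its Lipschitz bound.

### 5.3 Evaluation against all other methods

Call an attribution method **linear** if, for fixed $K$, fixed hidden layers and $c_0=0$, $f_0=0$, its output depends linearly on $c$. Averaging gradients over noise is linear. So is backpropagating through smoothed activations, as in [2, 20]. The noise and the smoothed activations may depend arbitrarily on the hidden layers, provided that they do not depend on $c$.

**Theorem 3.** *Fix $d$ and $K,L,\eta>0$. Suppose that a method assigns an $\eta$-complete, $L$-Lipschitz attribution to every $K$-normalized network on $\mathbb R^d$.*

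*(i) Then $L\eta\ge K^2$.*

*(ii) If the method is linear, then $L\eta\ge\sqrt d\,K^2$.*

*Both bounds hold with an additional factor $1-2^{-k}$ if the guarantee is required only for networks with $k$ hidden layers, identity hidden weights and absolute-value activations.*

Theorem 1 attains (i) exactly, and uniform smoothing attains (ii) within a factor of two. Hence no choice of noise distribution or smooth activation within the linear class can remove the dimension.

Part (i) is a sawtooth argument of the kind classical in approximation theory [27]. Part (ii) is a quantitative relative of Tsar'kov's result that some Lipschitz maps between Hilbert spaces cannot be uniformly approximated by maps with uniformly continuous derivative [28].

## 6 Conclusion

For networks with a spectral-norm or LipSDP certificate $K$, the best worst-case product of attribution sensitivity and completeness error is exactly $K^2$. A deterministic variant of backpropagation converges to an attribution that attains it. On this class of networks, the factor $\sqrt d$ is forced by linearity or by black-box access, and a nonlinear method that uses the weights avoids it.

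## 7 Limitations and broader impacts

Our bounds use the certified constant $K$. For networks trained without Lipschitz control, $K$ can greatly exceed the true Lipschitz constant, and the cosine certificate can be vacuous. The results are most informative for networks built or trained to have a good certificate.

The attribution depends on the normalized form, so it is not implementation invariant. It averages gradients over nearby hidden states, and these need not arise from nearby inputs. We assume exact arithmetic and report no experiments. Finally, a stable and complete attribution does not show that the underlying decision is correct or fair.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Put $m_i=(\alpha_i+\beta_i)/2$ and $\ell_i=(\beta_i-\alpha_i)/2$, and define

$$\hat z_i=\frac{\sqrt{\lambda_i}}K\,\ell_iz_i,\qquad\hat u_i=\frac{\sqrt{\lambda_i}}K\,(u_i-m_iz_i).$$

The function $\sigma_i(t)-m_it$ is $\ell_i$-Lipschitz, so $\hat u_i$ is a $1$-Lipschitz function of $\hat z_i$.

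Substitute $u_i=m_iz_i+K\hat u_i/\sqrt{\lambda_i}$ one layer at a time. This expresses $u$, $z$ and $f$ as affine functions of $(\hat u,x)$. Each layer of $z$ depends only on $x$ and earlier layers of $\hat u$. Let $M$ be the linear part of $(\hat u,x)\mapsto(\hat z,f/K)$. The substitution evaluates $M$ in one forward pass, and its transpose evaluates $M^\top$ in one backward pass.

An arbitrary increment $(\Delta\hat u,\xi)$ induces increments $\omega$ of $u$ and $\zeta=A\omega+B\xi$ of $z$. These satisfy

$$\lambda_i(\omega_i-\alpha_i\zeta_i)(\beta_i\zeta_i-\omega_i)=\lambda_i\big(\ell_i^2\zeta_i^2-(\omega_i-m_i\zeta_i)^2\big)=K^2\big(|\Delta\hat z_i|^2-|\Delta\hat u_i|^2\big).$$

The hypothesis becomes $|\Delta f/K|^2+\|\Delta\hat z\|^2\le\|\Delta\hat u\|^2+\|\xi\|^2$. This says that $\|M\|\le1$. ∎

### A.2 Basic inequalities and existence of solutions

From now on we replace $f$ by $(f-f_0)/K$, so that $K=1$ and $f_0=0$. In this subsection, the index $i$ denotes a unit and the indices $j,k$ denote layers.

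The nonlinear equations of (3) say that $u\pm q=\sigma(z\pm p)$. For two evaluations of these equations, $|\Delta u_i\pm\Delta q_i|\le|\Delta z_i\pm\Delta p_i|$. Squaring and adding gives

$$|\Delta u_i|^2+|\Delta q_i|^2\le|\Delta z_i|^2+|\Delta p_i|^2. \tag{10}$$

The linear equations give $(\Delta z,\Delta y)=M(\Delta u,\Delta x)$ and $(\Delta p,\Delta a)=M^\top(\Delta q,\Delta v)$. Therefore

$$\begin{aligned}\|\Delta z\|^2+|\Delta y|^2&\le\|\Delta u\|^2+\|\Delta x\|^2,\\ \|\Delta p\|^2+\|\Delta a\|^2&\le\|\Delta q\|^2+|\Delta v|^2.\end{aligned} \tag{11}$$

Set the layers $j\ge k$ of $\Delta u$ to zero before applying $M$. By triangularity, the layers $j\le k$ of the result are unchanged. Hence

$$\sum_{j\le k}\|\Delta z_j\|^2\le\sum_{j<k}\|\Delta u_j\|^2+\|\Delta x\|^2. \tag{12}$$

Similarly, setting the layers $j\le k$ of $q$ to zero before applying $M^\top$ gives

$$\sum_{j\ge k}\|p_j\|^2\le\sum_{j>k}\|q_j\|^2+v^2. \tag{13}$$

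**Lemma 3.** *System (3) has a solution for every $(x,v)$. Every solution satisfies, in every layer $k$,*

$$\|p_k\|\le|v|,\qquad\|z_k-z_k^0\|\le|v|,\qquad\|u_k-u_k^0\|^2+\|q_k\|^2\le2v^2 .$$

*Proof.* We first prove the bounds. Since $|q_i|\le|p_i|$, the numbers $D_j=\|p_j\|^2-\|q_j\|^2$ are nonnegative. By (13),

$$\|p_k\|^2+\sum_{j>k}D_j\le v^2 .$$

This gives the first bound. Taking $k=1$ also gives $\sum_jD_j\le v^2$.

The tuple $(z,u,p,q)=(z^0,u^0,0,0)$ solves (3) at $(x,0)$. Comparing with it in (10) gives

$$\|u_j-u_j^0\|^2\le\|z_j-z_j^0\|^2+D_j .$$

Substitute this into (12) with $\Delta x=0$ and cancel the common terms. We obtain $\|z_k-z_k^0\|^2\le\sum_{j<k}D_j\le v^2$. The third bound follows from the first two and (10).

For existence, replace $M$ by $\rho M$ with $0<\rho<1$. Consider the map that computes $(z,p)$ from $(u,q)$ and then recomputes $(u,q)$. It is $\rho$-Lipschitz by (10) and $\|\rho A\|\le\rho$, so it has a fixed point.

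The modified network is normalized. Its fixed point is therefore within $\sqrt{2H}\,|v|$ of its own forward-pass state, and that state converges as $\rho\to1$. The fixed points thus have a limit point as $\rho\to1$. By continuity, it solves (3). ∎

### A.3 Proof of Lemma 2

We use Iyengar's inequality [24]. For a $1$-Lipschitz function $\sigma:\mathbb R\to\mathbb R$,

$$\Big|\int_s^t\sigma-\frac{\sigma(s)+\sigma(t)}2(t-s)\Big|\le\frac{(t-s)^2-(\sigma(t)-\sigma(s))^2}4. \tag{14}$$

To verify it, assume $s<t$ and put $\ell=t-s$ and $D=\sigma(t)-\sigma(s)$. On $[s,t]$, the function $\sigma(\xi)$ lies below the tent $\min\{\sigma(s)+\xi-s,\ \sigma(t)+t-\xi\}$. The apex of the tent is $(\ell^2-D^2)/(2\ell)$ above the chord, so the area between tent and chord is $(\ell^2-D^2)/4$. Applying the same argument to $-\sigma$ gives the other inequality.

Let $\varphi_i=\frac12\int_{z_i-p_i}^{z_i+p_i}\sigma_i$. Apply (14) between the two values of $z_i+p_i$, where $\sigma_i$ equals $u_i+q_i$. Apply it again between the two values of $z_i-p_i$, where $\sigma_i$ equals $u_i-q_i$. Half the difference of the two integrals is $\Delta\varphi_i$. Half the difference of the two trapezoid terms is

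$$\tfrac12\big[(\bar u_i+\bar q_i)(\Delta z_i+\Delta p_i)-(\bar u_i-\bar q_i)(\Delta z_i-\Delta p_i)\big]=\bar q_i\Delta z_i+\bar u_i\Delta p_i .$$

Adding the two error bounds, halving, and summing over $i$ gives

$$\Big|\sum_i\Delta\varphi_i-\langle\bar q,\Delta z\rangle-\langle\bar u,\Delta p\rangle\Big|\le\tfrac14\big(\|\Delta z\|^2+\|\Delta p\|^2-\|\Delta u\|^2-\|\Delta q\|^2\big). \tag{15}$$

By (11), the right side of (15) is at most the right side of (6).

For the left side, bilinearity gives the exact identities

$$\Delta\langle q,Au\rangle=\langle\bar q,A\Delta u\rangle+\langle\Delta q,A\bar u\rangle,\qquad\Delta(v\,c_0^\top x)=\bar v\,c_0^\top\Delta x+c_0^\top\bar x\,\Delta v .$$

Together with the linear equations of (3), they yield

$$\begin{aligned}\langle\bar q,\Delta z\rangle+\langle\bar u,\Delta p\rangle&=\Delta\langle q,Au\rangle+\langle B^\top\bar q,\Delta x\rangle+c^\top\bar u\,\Delta v\\&=\Delta\langle q,Au\rangle-\Delta(v\,c_0^\top x)+\langle\bar a,\Delta x\rangle+\bar y\,\Delta v .\end{aligned}$$

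By (5), the left sides of (15) and (6) are equal. ∎

### A.4 Proof of Theorem 1

Solutions exist by Lemma 3. The right side of (6) must be nonnegative, so

$$\|\Delta a\|^2+|\Delta y|^2\le\|\Delta x\|^2+|\Delta v|^2. \tag{16}$$

For two solutions at the same $(x,v)$, this gives $\Delta a=0$ and $\Delta y=0$. Then (6) gives $\Delta\Phi=0$. Hence $a$, $y$ and $\Phi$ are functions of $(x,v)$.

By (6) and (16),

$$|\Delta\Phi-\langle a,\Delta x\rangle-y\,\Delta v|\le\tfrac34\big(\|\Delta x\|^2+|\Delta v|^2\big),$$

where $(a,y)$ is taken at either of the two points. Thus $\Phi$ is differentiable with gradient $(a,y)$. In particular, $\nabla f_r=h_r$.

At $v=0$, the forward pass gives $\Phi(x,0)=0$, $a(x,0)=0$ and $y(x,0)=f(x)$. By (16),

$$|\Phi(x,r)-rf(x)|\le\int_0^r|y(x,v)-y(x,0)|\,dv\le\frac{r^2}2 .$$

Inequality (16) also gives $\|a(x,r)\|\le r$ and $\|a(x,r)-a(\tilde x,r)\|\le\|x-\tilde x\|$. Dividing by $r$ proves (7). The integral of $h_r$ along a path from $x'$ to $x$ is $f_r(x)-f_r(x')$, so $h_r$ is $r$-complete.

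Write $h=h_r(x)$ and $\tilde h=h_r(x+\delta)$. Since $\|h-\tilde h\|\le\epsilon/r<\|h\|$, the angle $\vartheta$ between them is acute. The distance from $h$ to the line spanned by $\tilde h$ is $\|h\|\sin\vartheta$, and it is at most $\epsilon/r$. This proves (8).

For equality, take $f(x)=(|x_1|+|x_2|)/\sqrt2$ on $\mathbb R^2$, with $A=0$ and $B=I$. Then $p_1=p_2=r/\sqrt2$, and $h_r(x)=x/r$ whenever $\|x\|\le r/\sqrt2$. Choose $\epsilon<\|x\|\le r/\sqrt2$. Let $x+\delta$ be a point where a line through the origin is tangent to the circle of radius $\epsilon$ about $x$. Its norm is smaller than $\|x\|$, and $\sin\vartheta=\epsilon/\|x\|$. Thus (8) is attained. ∎

### A.5 Proof of Corollary 1

(i) This is a rearrangement of (8).

(ii) Suppose that at least $j$ features leave the top $k$. Then at least $j$ enter. For $i\le j$, use the original ranking to pair the $i$-th lowest feature that leaves with the $i$-th highest feature that enters.

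The original gap within this pair is at least $g_i=h_{(k+1-i)}-h_{(k+i)}$. The perturbation closes the gap, so the squared changes of the two entries sum to at least $g_i^2/2$. The pairs are disjoint, and (7) gives $\sum_ig_i^2/2\le\epsilon^2/r^2$. This contradicts the hypothesis. The same proof applies to absolute values, since taking them does not increase distances.

(iii) The entries sum to $f_r(x)-f_r(x')$, which gives the first claim. Let $m(x)$ be the integral in the definition of $\mathrm{IG}_r$. By (7), $\|m\|\le1$ and

$$\|m(x+\delta)-m(x)\|\le\int_0^1\frac{t\epsilon}r\,dt=\frac\epsilon{2r}.$$

The second claim now follows from

$$\mathrm{IG}_r(x+\delta)-\mathrm{IG}_r(x)=\delta\odot m(x+\delta)+(x-x')\odot\big(m(x+\delta)-m(x)\big).\qquad∎$$

### A.6 Proof of Theorem 2

(i) Compare two runs of (9) with the same $r$, arbitrary inputs and arbitrary initial states. Put $E_t=\|\Delta u^t\|^2+\|\Delta q^t\|^2$. By (10) and (11),

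$$E_{t+1}\le\|\Delta z^t\|^2+\|\Delta p^t\|^2\le E_t+\|\Delta x\|^2-\|\Delta a^t\|^2 .$$

Summing over $t$ and using convexity of the squared norm gives

$$\Big\|\frac1N\sum_{t<N}\Delta a^t\Big\|^2\le\frac{E_0}N+\|\Delta x\|^2. \tag{17}$$

First let the second run stay at a solution of (3) for the same $x$. Lemma 3 gives $E_0\le2Hr^2$, and (17) gives the accuracy bound.

Next let the two runs start from the forward passes at $x$ and $\tilde x$. In each layer $j$ we have $\|\Delta u_j^0\|\le\|\Delta z_j^0\|$. Inequality (12) then gives $\|\Delta z_k^0\|\le\|\Delta x\|$ for every layer $k$. Hence $E_0\le H\|\Delta x\|^2$, and (17) gives the Lipschitz bound.

(ii) Let $\rho=e^{-\theta/(H+1)}$. Regard the input as layer $0$ and the output as layer $H+1$. Multiply the variables of layer $k$ by $\rho^k$. The new activations $t\mapsto\rho^k\sigma_i(\rho^{-k}t)$ are $1$-Lipschitz. The same function is computed with $K'=\rho^{-(H+1)}=e^\theta$.

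The new matrix is $M(\rho)$, where $M(\xi)$ denotes $M$ with the block from layer $j$ to layer $k$ multiplied by $\xi^{k-j}$. Nonzero blocks have $k>j$, so $M(\xi)/\xi$ is a matrix polynomial in $\xi\in\mathbb C$.

For $|\xi|=1$, the matrix $M(\xi)$ is $M$ multiplied on both sides by diagonal unitary matrices. Its norm is therefore at most one. Applying the maximum principle to $\langle w',M(\xi)w\rangle/\xi$ for real unit vectors $w,w'$ gives $\|M(\rho)\|\le\rho$.

For this form, each step of (9) contracts the state $(u,q)$ by the factor $\rho$. By Lemma 3,

$$\|a^N-a(x,r)\|\le\|q^N-q\|\le\rho^N\sqrt{2H}\,r .$$

The stated choice of $N$ makes the right side at most $\tau r$. Multiplying by $K'/r$ completes the proof. ∎

### A.7 Proof of Proposition 1

(i) Take a solution of (3) at $(x,r)$. Let $\zeta_i=z_i+t_ip_i$, where the $t_i$ are independent and uniform on $[-1,1]$. By Lemma 3, each layer of $\zeta$ is within $2r$ of the corresponding layer of $z^0$.

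Put $s_i=\mathbb E\,\sigma_i'(\zeta_i)$. If $p_i\ne0$, absolute continuity of $\sigma_i$ gives $q_i=s_ip_i$. If $p_i=0$, both sides vanish. Thus $q=S(A^\top q+rc)$, and so $h_r(x)=G(s)$.

Expand $(I-SA^\top)^{-1}$ as a finite geometric series. Each monomial of $G$ corresponds to a directed path in the network and contains each gate at most once. Independence therefore gives $G(s)=\mathbb E\,G(\sigma'(\zeta))$.

(ii) Set $z=z^0$, $u=u^0$, $p_i=r\,\partial f/\partial u_i$ and $q_i=\sigma_i'(z_i^0)p_i$. The linear equations of (3) are those of the forward pass and of backpropagation. The nonlinear equations hold because $\sigma_i$ is affine between $z_i-p_i$ and $z_i+p_i$. This solution has $a=r\nabla f(x)$.

(iii) Put $F_\pm=f(x\pm r\omega)$ and $\mu=(F_+-F_-)/(2r)$. Apply (6) to $(x,r)$ and each of the points $(x\pm r\omega,0)$. With $\Phi,a,y$ taken at $(x,r)$, this gives

$$\Big|\Phi\pm\frac r2\langle a,\omega\rangle-\frac r2(y+F_\pm)\Big|\le\tfrac14\big(2r^2-\|a\|^2-(y-F_\pm)^2\big).$$

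Subtract the expression with the plus sign from the one with the minus sign. Since $(y-F_+)^2+(y-F_-)^2\ge2r^2\mu^2$, we obtain

$$r^2\mu-r\langle a,\omega\rangle\le r^2-\tfrac12\|a\|^2-\tfrac12r^2\mu^2 .$$

Substituting $a=rh_r(x)$ gives

$$\|h_r(x)-\omega\|^2\le3-2\mu-\mu^2\le4(1-\mu)\le4\gamma.\qquad∎$$

### A.8 Proof of Theorem 3

**Potentials.** Traversing a closed path repeatedly in (1) shows that an $\eta$-complete field has zero integral around it. The field is therefore the gradient of a function $g$. By (1), any two values of $f-g$ differ by at most $\eta$.

**The networks.** Fix $k\ge1$ and $w>0$, and put $J=2^k$. Define

$$\Psi_0(t)=t,\qquad\Psi_j(t)=|\Psi_{j-1}(t)-2^{k-j}w|\quad(1\le j\le k),$$

and let $\Psi=\Psi_k$. The function $\Psi_j$ maps $[0,Jw]$ into $[0,2^{k-j}w]$. On integer multiples of $w$, each step preserves parity except the last, which reverses it. Hence, for $0\le j\le J$, the value $\Psi(jw)$ is $w$ when $j$ is even and $0$ when $j$ is odd.

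For $c\in\mathbb R^d$ with $\|c\|\le1$, the function

$$f_c(x)=\sum_{i=1}^dc_i\Psi(x_i)$$

is a $1$-normalized network with $k$ hidden layers, identity hidden weights and absolute-value activations.

**A test functional.** For $\psi:\mathbb R\to\mathbb R$, let

$$\Lambda(\psi)=\frac1{2(J-1)}\sum_{j=1}^{J-1}(-1)^{j+1}\big[\psi((j-1)w)-2\psi(jw)+\psi((j+1)w)\big].$$

Each summand puts total weight $2$ on even grid points and total weight $-2$ on odd grid points. Thus $\Lambda(\psi)=\mathbb E_{\nu_+}\psi-\mathbb E_{\nu_-}\psi$ for probability measures $\nu_+$ and $\nu_-$ supported on the even and odd grid points. In particular, $\Lambda(\Psi)=w$.

Suppose that $\psi'$ is $L$-Lipschitz. The $j$-th second difference equals $\int(w-|t-jw|)_+\,\psi''(t)\,dt$. The alternating sum of these kernels is linear on each of the $J$ grid cells. It runs between $w$ and $-w$ on interior cells, and between $0$ and $\pm w$ on the two end cells. Its absolute integral over every cell is therefore $w^2/2$. With $\kappa=\frac J{4(J-1)}$, we get $|\Lambda(\psi)|\le\kappa Lw^2$, and so

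$$\Lambda(\Psi-\psi)\ge w-\kappa Lw^2. \tag{18}$$

**Part (i).** Apply the method to $f(x)=\Psi(x_1)$, and let $\psi$ be its potential restricted to the first axis. Any two values of $\Psi-\psi$ differ by at most $\eta$, so (18) gives $\eta\ge w-\kappa Lw^2$. Taking $w=2\eta$ yields

$$L\eta\ge\frac1{4\kappa}=1-2^{-k}.$$

**Part (ii).** Let $g_i$ be a potential for the attribution of $f_c$ when $c$ is the $i$-th basis vector, and put $R_i(x)=\Psi(x_i)-g_i(x)$. By linearity, $\sum_ic_ig_i$ is a potential for the attribution of $f_c$. Therefore

$$\sum_ic_i\big(R_i(x)-R_i(x')\big)\le\eta\qquad\text{for all }x,x'\text{ and all }\|c\|\le1. \tag{19}$$

Choose independent uniform signs $\chi_1,\dots,\chi_d$. Given these signs, draw $X_i\sim\nu_{\chi_i}$ and $X_i'\sim\nu_{-\chi_i}$, all independently. Apply (19) with $c=\chi/\sqrt d$, $x=X$ and $x'=X'$. The pair $(\chi,X')$ has the same law as $(-\chi,X)$, so taking expectations gives

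$$\eta\ge\frac1{\sqrt d}\sum_{i=1}^d2\,\mathbb E\big[\chi_iR_i(X)\big].$$

The pair $(\chi_i,X_i)$ is independent of the other coordinates of $X$. Given those coordinates, the conditional expectation of $2\chi_iR_i(X)$ is $\Lambda$ applied to $R_i$ as a function of its $i$-th coordinate. The restriction of $g_i$ to that line has an $L$-Lipschitz derivative, so (18) applies. Hence

$$\eta\ge\sqrt d\,(w-\kappa Lw^2).$$

Taking $w=2\eta/\sqrt d$ gives $L\eta\ge(1-2^{-k})\sqrt d$.

Letting $k\to\infty$ proves both parts for $K=1$. Restoring the scale multiplies both bounds by $K^2$. ∎
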